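\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Closed-Form Solution\\ to Multi-Facility Minimax Location Problems\\ with Chebyshev Distance and Tropical Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Minimax location problems with Chebyshev distance are solved in closed form for any number of interacting facilities in any dimension. Weights, addends, distance bounds and box constraints are allowed. The facilities lie in a common tropical polyhedron given by generators, such as the solution set of $A\bm{x}=\bm{x}$ or $A\bm{x}\leq\bm{x}$ for an arbitrary max-plus matrix $A$. We find the minimum and all optimal locations, and give a fast way to evaluate the solution. The solution splits the problem into independent single facility problems. We prove that a family of closed constraints, added to the inequalities $A\bm{x}\leq\bm{x}$, always admits this splitting if and only if its members are all max-plus convex, all min-plus convex, or all octagons. For any other family the splitting can be wrong by an arbitrarily large factor. A numerical example with a nonconvex region is included.
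\end{abstract}

\section{Introduction}

A minimax location problem asks for sites of new facilities that make the largest travel cost as small as possible \cite{Elzinga72,Francis78}. The Chebyshev distance is built from maxima and sums. Problems with this distance can therefore be written in max-plus, or tropical, algebra \cite{Baccelli92,Butkovic10}, where one may hope to solve them by a formula.

Krivulin \cite[Theorems~6 and~7]{Krivulin12} found such a formula for one facility that serves $m$ points of $\R^{n}$ and satisfies a max-plus constraint $A\bm{x}=\bm{x}$ or $A\bm{x}\leq\bm{x}$. The matrix is irreducible, the distances have addends but no weights, and the result is the minimum together with one optimal point.

Later work extended the inequality case. All optimal points under additional box constraints are described in \cite{Krivulin14}. The most general single facility formula known to us is in \cite{Krivulin20}. It allows weights, distance bounds and a scaling of the coordinates in the constraints, and in the unscaled case it is evaluated in $O(m^{2}n^{2}+n^{3})$ operations. Krivulin and Briushinin \cite{Krivulin22} treat two facilities under box constraints. The regions in these extensions are convex polyhedra, whereas the solution set of $A\bm{x}=\bm{x}$ is in general not convex.

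For many facilities, Francis, Lowe and Ratliff \cite{Francis78} showed that upper bounds on distances can be propagated along shortest paths; see \cite{Erkut92} for algorithms. Their separation conditions apply to trees and to the whole space with Chebyshev distance. Nonconvex tropical constraints can be handled through mean payoff games \cite{Akian12,Parsons23}. These games were recently shown to be solvable in strongly polynomial time (see \cite{Comin26} and the work of OpenAI described there). That route gives no formula, and the exponents obtained for these games in \cite{Comin26} exceed $50$.

In this paper we extend both theorems of \cite{Krivulin12} to any number of interacting facilities, with weights, addends, distance bounds and boxes. The common region may be any tropical polyhedron given by generators. Irreducibility is not needed, and all optimal locations are found (Theorem~\ref{T-main}). Together with Theorem~\ref{T-linear}, which treats scaled inequalities, this covers the Chebyshev problems of \cite{Krivulin12,Krivulin14,Krivulin20,Krivulin22}. Even for one facility, the cost of evaluation drops to $O(mn+n^{3})$.

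The solution works because, after the bounds have been propagated, each facility can be placed on its own. Our second main result (Theorem~\ref{T-class}) determines all families of closed constraints that retain this property when combined with $A\bm{x}\leq\bm{x}$. No convexity, piecewise linearity or homogeneity is assumed.

Sections~\ref{S-def} and~\ref{S-prel} collect notation and known facts. Section~\ref{S-opt} solves a matrix optimization problem, which is applied to location in Section~\ref{S-loc}. Section~\ref{S-sep} contains the classification, and Section~\ref{S-ex} an example.

\section{Definitions and Notation}\label{S-def}

\subsection{Scalars, Vectors and Matrices}

We work in the semifield $\R\cup\{-\infty\}$ with addition $x\oplus y=\max(x,y)$, multiplication $xy=x+y$, zero $\zero=-\infty$ and identity $\one=0$. The power $x^{\alpha}$ is the ordinary product $\alpha\cdot x$. The signs $+$, $-$, $\cdot$, $/$ and expressions in exponents keep their ordinary meaning.

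Matrices are added and multiplied with these operations and compared entrywise. A vector or matrix is \emph{finite} if it has no entry $\zero$. For a finite matrix $Z=(z_{ks})$, let $Z^{-}$ be the matrix with $z_{ks}^{-1}$ in position $(s,k)$. For a matrix $A$ of order $n$, put
$$
\tr A=\bigoplus_{i=1}^{n}a_{ii},
\qquad
\Tr A=\bigoplus_{j=1}^{n}\tr A^{j},
\qquad
A^{\ast}=I\oplus A\oplus\cdots\oplus A^{n-1}.
$$
We have $\tr(AB)=\tr(BA)$ and, for finite $Z$,
\begin{equation}\label{E-res}
\tr(ZU)\leq\one
\quad\Longleftrightarrow\quad
U\leq Z^{-}.
\end{equation}

The Chebyshev distance is $\rho(\bm{x},\bm{y})=\bm{x}^{-}\bm{y}\oplus\bm{y}^{-}\bm{x}$. For an $n\times r$ matrix $G$, we denote by $S(G)$ the set of finite vectors of the form $G\bm{u}$. A zero row makes this set empty and a zero column can be deleted, so we assume that $G$ has neither.

\subsection{Polynomials and Their Thresholds}

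By a \emph{polynomial} we mean a function of a real variable $t$ of the form
$$
\varphi(t)=\bigoplus_{\alpha}c_{\alpha}t^{-\alpha}=\max_{\alpha}(c_{\alpha}-\alpha\cdot t),
$$
where $\alpha$ runs over finitely many nonnegative reals. Polynomials are nonincreasing, and are closed under tropical sums, products and positive powers. The \emph{threshold} of $\varphi$ is
$$
\theta(\varphi)=\bigoplus_{\alpha>0}c_{\alpha}^{1/\alpha}
\quad\text{if }c_{0}\leq\one,
\qquad
\theta(\varphi)=+\infty
\quad\text{if }c_{0}>\one,
$$
where missing coefficients and empty sums equal $\zero$. Comparing each monomial with $\one$ shows that, for real $t$,
\begin{equation}\label{E-thr}
\varphi(t)\leq\one
\quad\Longleftrightarrow\quad
t\geq\theta(\varphi).
\end{equation}

\section{Preliminary Results}\label{S-prel}

Let $A^{+}$ consist of those columns $\bm{a}_{j}^{\ast}$ of $A^{\ast}$ for which $(AA^{\ast})_{jj}=\one$. The following facts are classical \cite{Baccelli92,Butkovic10} and hold for reducible matrices as well.

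\begin{lemma}\label{L-star}
The inequality $A\bm{x}\leq\bm{x}$ has a finite solution if and only if $\Tr A\leq\one$. In that case:
\begin{enumerate}
\item[(i)] $AA^{\ast}=A^{\ast}A\leq A^{\ast}$, every solution satisfies $A^{\ast}\bm{x}=\bm{x}$, and the finite solutions form the set $S(A^{\ast})$;
\item[(ii)] the finite solutions of $A\bm{x}=\bm{x}$, if there are any, form the set $S(A^{+})$.
\end{enumerate}
\end{lemma}

We recall why (ii) needs no irreducibility. The columns of $A^{+}$ solve the equation because $A^{\ast}=I\oplus AA^{\ast}$. Given a finite solution and an index $i$, pass to an index $i'$ with $x_{i}=a_{ii'}x_{i'}$, and continue until some index $j$ repeats. The cycle through $j$ has weight $\one$, so $\bm{a}_{j}^{\ast}$ is a column of $A^{+}$, and $x_{i}=a_{ij}^{\ast}x_{j}$. Hence $\bm{x}$ is the sum of the vectors $x_{j}\bm{a}_{j}^{\ast}$ over the columns of $A^{+}$.

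In Section~\ref{S-sep} we also use the Tietze--Nakajima theorem \cite{Valentine64}: a closed connected set $R\subseteq\R^{n}$ is convex if each of its points has a neighborhood whose intersection with $R$ is convex.

\section{A Matrix Optimization Problem}\label{S-opt}

Let $P$, $Q$ and $V$ be matrices of polynomials, of sizes $n\times N$, $N\times n$ and $N\times N$, and let $G=(g_{is})$ be a constant $n\times r$ matrix. We seek the least $t$ for which the system
\begin{equation}\label{E-sys}
P(t)\leq X,
\qquad
\tr(Q(t)X)\leq\one,
\qquad
XV(t)\leq X
\end{equation}
has a solution $X$ with all columns in $S(G)$. In this section only such matrices are called solutions.

\subsection{Solution of the Problem}

\begin{theorem}\label{T-opt}
Suppose that the polynomial matrix $Z=V^{\ast}QG$ has no zero entries, and put
\begin{equation}\label{E-Delta}
\Delta=\theta(\Tr V)\oplus\bigoplus_{i=1}^{n}\bigoplus_{k=1}^{N}\ \min_{s:\,g_{is}\neq\zero}\theta(g_{is}^{-1}p_{ik}z_{ks}).
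\end{equation}
Then \eqref{E-sys} is solvable at a real $t$ if and only if $t\geq\Delta$. Its solutions are the matrices
\begin{equation}\label{E-all}
X=GUV(t)^{\ast},
\qquad\text{$U$ finite,}\quad
U\leq Z(t)^{-},\quad GU\geq P(t),
\end{equation}
and the greatest of them is $GZ(t)^{-}$.
\end{theorem}

\begin{proof}
Fix $t$ and omit it from the notation. Let $X$ be a solution. Lemma~\ref{L-star}, applied to the rows of $X$, gives $\Tr V\leq\one$ and $XV^{\ast}=X$. Write $X=GU$. Since $X$ is finite, zero entries of $U$ can be replaced by sufficiently small reals, so we take $U$ finite. Then $X=GUV^{\ast}$, $GU\geq P$, and
$$
\tr(ZU)=\tr(V^{\ast}QX)=\tr(QXV^{\ast})=\tr(QX)\leq\one.
$$
By \eqref{E-res} we get $U\leq Z^{-}$, and so $P\leq X\leq GZ^{-}$.

Conversely, let $\Tr V\leq\one$ and let $X$ be as in \eqref{E-all}. Its columns lie in $S(G)$, and $X\geq GU\geq P$. From $V^{\ast}V\leq V^{\ast}$ we get $XV\leq X$. Finally, $\tr(QX)=\tr(ZU)\leq\one$.

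Thus the system is solvable if and only if
\begin{equation}\label{E-test}
\Tr V\leq\one,
\qquad
P\leq GZ^{-}.
\end{equation}
In that case $U=Z^{-}$ gives the solution $GZ^{-}V^{\ast}\geq GZ^{-}$. No solution exceeds $GZ^{-}$, so the two matrices are equal and form the greatest solution.

The second condition in \eqref{E-test} says that for all $i,k$ there is an $s$ with $g_{is}\neq\zero$ and $g_{is}^{-1}p_{ik}z_{ks}\leq\one$. By \eqref{E-thr}, conditions \eqref{E-test} amount to $t\geq\Delta$.
\end{proof}

\begin{corollary}\label{C-star}
If, in addition, $G=A^{\ast}$ with $\Tr A\leq\one$, then
$$
\Delta=\theta\bigl(\Tr V\oplus\tr(V^{\ast}QA^{\ast}P)\bigr).
$$
For $t\geq\Delta$ the solutions are $X=A^{\ast}UV(t)^{\ast}$, where $U$ is finite and $P(t)\leq U\leq Z(t)^{-}$.
\end{corollary}

\begin{proof}
A solution satisfies $X=A^{\ast}X$, so in the preceding proof we may take $U=X\geq P$. Conversely, $U\geq P$ implies $A^{\ast}U\geq P$. Such a matrix $U$ exists if and only if $P\leq Z^{-}$, that is, $\tr(ZP)\leq\one$.
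\end{proof}

\subsection{Evaluation of the Solution}

The expanded entries of $V^{\ast}$ may contain many monomials. Expansion can be avoided by combining two techniques of Megiddo, parametric search \cite{Megiddo83a} and the pruning of pairs of lines \cite{Megiddo83b}.

\begin{theorem}\label{T-time}
Suppose that $P$, $Q$ and $V$ contain $\mu$ monomials in all, and put $T=N\cdot(N^{2}+N\cdot r+n\cdot r)$ in ordinary arithmetic. Then $\Delta$ and, when it is finite, the matrices $V(\Delta)^{\ast}$, $Z(\Delta)$ and $GZ(\Delta)^{-}$ can be found with
$$
O\bigl(\mu+T\cdot\log^{2}(\mu+T)\bigr)
$$
arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
A \emph{test} at $t$ checks \eqref{E-test} and so decides whether $t\geq\Delta$. Once $P(t)$, $Q(t)$ and $V(t)$ are known, it costs $O(T)$ by the Floyd--Warshall algorithm and three matrix products. We maintain a closed interval $J\ni\Delta$, initially $[-\infty,+\infty]$.

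Take a list of functions, each a maximum or a minimum of affine terms in $t$. Its \emph{surplus} is the number of terms minus the number of functions. Pair up the terms within each function, leaving at most one unpaired. The number of pairs is at least half the surplus. If the terms of a pair do not cross in the interior of $J$, one of them is redundant on $J$ and is deleted. Test the median of the other crossing points, shrink $J$ accordingly, and delete again. At least half of all pairs lose a term, so the surplus falls by at least a quarter. With linear-time selection, the round takes time linear in the surplus, apart from the test. Hence $O(\log\nu)$ tests and $O(\nu)$ other operations make every function in a list of $\nu$ terms affine on $J$.

Apply this first to the nonzero entries of $P$, $Q$ and $V$. A test uses only the surviving terms, and the surplus decreases geometrically. This stage therefore costs $O(\mu+T\cdot\log\mu)$, and each later test costs $O(T)$.

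Let $W$ be obtained from $I\oplus V$ by $\lceil\log_{2}N\rceil$ squarings. Then $\tr W\leq\one$ is equivalent to $\Tr V\leq\one$ and implies $W=V^{\ast}$. So \eqref{E-test} is equivalent to $F(t)\leq\one$, where
$$
F=\tr W\oplus\bigoplus_{i,k}\ \min_{s:\,g_{is}\neq\zero}g_{is}^{-1}p_{ik}(WQG)_{ks}.
$$
Apply the procedure in turn to each squaring, to $QG$, to $W(QG)$, to the minima, and to the outer sum. These are $O(1+\log N)$ lists with $O(T)$ terms each, and the terms of each list are affine on $J$ when it is reached. In the end $F$ is affine on $J$, and $\Delta$ is read off from one linear inequality. The three matrices take $O(T)$ further operations.
\end{proof}

\section{Constrained Location Problems}\label{S-loc}

Let $\bm{r}_{1},\ldots,\bm{r}_{m}\in\R^{n}$ be given points, and let $\bm{x}_{1},\ldots,\bm{x}_{N}\in\R^{n}$ be the new facilities. A \emph{link} $e$ joins a facility to a given point or to another facility, with at most one link for each pair. It has a weight $w_{e}>0$, an addend $h_{e}\in\R$ and a bound $d_{e}\in[0,+\infty]$. We write $\rho_{e}$ for the distance between its ends, and assume that every facility is connected to a given point by a chain of links. For a region $S\subseteq\R^{n}$, the problem is
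\begin{equation}\label{P-loc}
\begin{aligned}
&\text{minimize}&&\max_{e}\,(w_{e}\cdot\rho_{e}+h_{e}),\\
&\text{subject to}&&\rho_{e}\leq d_{e}\quad\text{for all }e,\\
&&&\bm{b}_{k}\leq\bm{x}_{k}\leq\bm{c}_{k},\quad\bm{x}_{k}\in S,\quad k=1,\ldots,N.
\end{aligned}
\end{equation}
Entries of $\bm{b}_{k}$ may be $-\infty$, and entries of $\bm{c}_{k}$ may be $+\infty$. We set $(+\infty)^{-1}=\zero$.

\subsection{Tropical Polyhedral Regions}

To each link we attach the polynomial
$$
\lambda_{e}(t)=(h_{e}t^{-1})^{1/w_{e}}\oplus d_{e}^{-1}.
$$
Define column $k$ of $P$ and row $k$ of $Q$ as
\begin{equation}\label{E-PQ}
\bm{b}_{k}\oplus\bigoplus_{e=\{\bm{x}_{k},\bm{r}_{j}\}}\lambda_{e}\bm{r}_{j},
\qquad
\bm{c}_{k}^{-}\oplus\bigoplus_{e=\{\bm{x}_{k},\bm{r}_{j}\}}\lambda_{e}\bm{r}_{j}^{-}.
\end{equation}
Put $v_{kl}=v_{lk}=\lambda_{e}$ if $e$ joins facilities $k$ and $l$, and let the other entries of $V$ be $\zero$. Let $h$ be the largest addend of a link between two facilities, or $\zero$ if there is no such link.

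\begin{theorem}\label{T-main}
Suppose that $S=S(G)$. Put $Z=V^{\ast}QG$ and
$$
\Delta=h\oplus\bigoplus_{i=1}^{n}\bigoplus_{k=1}^{N}\ \min_{s:\,g_{is}\neq\zero}\theta(g_{is}^{-1}p_{ik}z_{ks}).
$$
Then problem \eqref{P-loc} is feasible if and only if $\Delta<+\infty$. In that case its minimum equals $\Delta$ and is attained at
$$
(\bm{x}_{1},\ldots,\bm{x}_{N})=GZ(\Delta)^{-}.
$$
This is the greatest optimal location, and all optimal locations are given by \eqref{E-all} with $t=\Delta$.
\end{theorem}

\begin{proof}
The two conditions $w_{e}\cdot\rho_{e}+h_{e}\leq t$ and $\rho_{e}\leq d_{e}$ together say that $\lambda_{e}(t)\rho_{e}\leq\one$. For a link with ends $\bm{y},\bm{z}$, this means $\lambda_{e}(t)\bm{y}\leq\bm{z}$ and $\lambda_{e}(t)\bm{z}\leq\bm{y}$. Hence a matrix $X=(\bm{x}_{1},\ldots,\bm{x}_{N})$ with columns in $S$ is feasible and has objective value at most $t$ exactly when it satisfies \eqref{E-sys}.

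By the assumption on chains of links, $V^{\ast}Q$ has no zero entries. Since $G$ has no zero columns, neither has $Z$ any zero entries. As $V$ is symmetric, $\Tr V(t)\leq\one$ holds if and only if all entries of $V(t)$ are at most $\one$, that is, $t\geq h$. Thus $\theta(\Tr V)=h$, and Theorem~\ref{T-opt} applies. The objective is bounded below by every addend, so $\Delta\neq-\infty$.
\end{proof}

By Lemma~\ref{L-star}, the theorem covers the constraints $A\bm{x}=\bm{x}$ and $A\bm{x}\leq\bm{x}$ for every matrix $A$ for which they are consistent, with $G=A^{+}$ and $G=A^{\ast}$. It also covers a tropical polyhedron $\{\bm{x}\mid(\bm{x},0)\in S(G)\}$, such as the solution set of $A\bm{x}\oplus\bm{b}=\bm{x}$. For this, append a coordinate $0$ to the given points and fix that coordinate of the facilities by the boxes. Min-plus polyhedra are handled by a change of signs.

In two cases the thresholds are easily written out.

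\begin{corollary}\label{C-expl}
Suppose that there are no distance bounds and no boxes.
\begin{enumerate}
\item[(i)] If all $w_{e}=1$, then, with $P$, $Q$ and $V$ evaluated at $t=0$,
$$
\Delta=h\oplus\bigoplus_{i,k}\ \min_{s:\,g_{is}\neq\zero}\ \bigoplus_{j=0}^{N-1}\bigl(g_{is}^{-1}p_{ik}(V^{j}QG)_{ks}\bigr)^{1/(j+2)}.
$$
\item[(ii)] If $S=\{\bm{x}\mid A\bm{x}\leq\bm{x}\}$ with $\Tr A\leq\one$, then, for any weights,
$$
\Delta=\max\left(h,\ \max_{\pi}\frac{\bm{r}_{j}^{-}A^{\ast}\bm{r}_{j'}+\sum_{e\in\pi}h_{e}/w_{e}}{\sum_{e\in\pi}1/w_{e}}\right).
$$
Here $\pi$ runs over the walks from a given point $\bm{r}_{j}$ to a given point $\bm{r}_{j'}$ that have $2$ to $N+1$ links, counted with multiplicity, and whose inner vertices are facilities.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), each of $P(t)$, $Q(t)$ and $V(t)$ is its value at $0$ multiplied by $t^{-1}$. In (ii), the monomials of $\tr(V^{\ast}QA^{\ast}P)$ are the products of $\bm{r}_{j}^{-}A^{\ast}\bm{r}_{j'}$ with the polynomials $\lambda_{e}$, $e\in\pi$. It remains to apply the definition of $\theta$ in Theorem~\ref{T-main} and Corollary~\ref{C-star}.
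\end{proof}

For $N=1$, write $P(0)=\bm{p}$ and $Q(0)=\bm{q}^{-}$. Then (i) gives
$$
\Delta=\bigl((G(\bm{q}^{-}G)^{-})^{-}\bm{p}\bigr)^{1/2},
\qquad
\bm{x}=\Delta G(\bm{q}^{-}G)^{-},
$$
and the choices $G=A^{+}$ and $G=A^{\ast}$ yield Theorems~6 and~7 of \cite{Krivulin12}. With $A=I$, statement (ii) is the path formula that follows from the separation conditions of \cite{Francis78}.

From here until Section~\ref{S-ex}, products and powers of scalars are ordinary ones, while matrix expressions remain tropical.

\begin{corollary}\label{C-time}
Under either constraint $A\bm{x}=\bm{x}$ or $A\bm{x}\leq\bm{x}$, problem \eqref{P-loc} is solved in
$$
O\bigl(Nmn+n^{3}+N(N+n)^{2}\log^{2}(N+m+n)\bigr)
$$
operations. For $N=1$ the cost is $O(mn+n^{3})$. The latter bound also holds for the scaled constraints $a_{ij}+\gamma_{j}x_{j}\leq\gamma_{i}x_{i}$, with all $\gamma_{i}\neq0$, of \cite{Krivulin20}.
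\end{corollary}

\begin{proof}
The matrix $G$ is found in $O(n^{3})$ operations and has $r\leq n$ columns, and $\mu=O(Nmn+N^{2})$. Theorem~\ref{T-time} gives the first bound. The second follows because $n^{2}\log^{2}(m+n)$ is $O(n^{3})$ for $m\leq n^{2}$ and $O(mn)$ otherwise. For scaled constraints, substitute $y_{i}=\gamma_{i}x_{i}$. This multiplies the $i$th entries of $P$ and $Q$ by $|\gamma_{i}|$ and interchanges them if $\gamma_{i}<0$, so Theorem~\ref{T-time} applies to $\bm{y}$ with $G=A^{\ast}$.
\end{proof}

\subsection{Individual Inequality Constraints}

For inequalities with two variables the region need not be common, at the price of a larger matrix. The argument is the standard doubling of variables \cite{Mine06}. We include it to cover the scaled constraints of \cite{Krivulin20} for all $N$.

Fix $\gamma_{1},\ldots,\gamma_{n}>0$. For $a=(\sigma,i,k)$ with $\sigma=\pm1$, put $\bar{a}=(-\sigma,i,k)$ and $y_{a}=\sigma\gamma_{i}x_{ik}$. Replace the conditions $\bm{x}_{k}\in S$ in \eqref{P-loc} by finitely many inequalities $y_{a}+y_{b}\leq\beta$, written as $-\beta+y_{b}\leq y_{\bar{a}}$. With $a=(1,i,k)$ and $b=(1,i,l)$, the scalar inequalities of \eqref{E-sys} become
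$$
2\gamma_{i}p_{ik}+y_{\bar{a}}\leq y_{a},
\qquad
2\gamma_{i}q_{ki}+y_{a}\leq y_{\bar{a}},
\qquad
\gamma_{i}v_{lk}+y_{b}\leq y_{a}.
$$
Every condition now reads $\varphi(t)+y_{b}\leq y_{a}$ for some indices $a,b$ and a polynomial $\varphi$. Build a matrix $M$ of order $2nN$ from the zero matrix by adding each such $\varphi$ tropically to the entries $(a,b)$ and $(\bar{b},\bar{a})$.

\begin{theorem}\label{T-linear}
Put $\Delta=\theta(\Tr M)$. The modified problem is feasible if and only if $\Delta<+\infty$, and then its minimum equals $\Delta$. The optimal locations are given by
$$
x_{ik}=(y_{(1,i,k)}-y_{(-1,i,k)})/(2\gamma_{i}),
\qquad
\bm{y}=M(\Delta)^{\ast}\bm{u},
\qquad
\bm{u}\in\R^{2nN}.
$$
\end{theorem}

\begin{proof}
Feasible locations of value at most $t$ correspond to the finite solutions of $M(t)\bm{y}\leq\bm{y}$ with $y_{\bar{a}}=-y_{a}$. If $\bm{y}$ is any finite solution, then so is the vector with entries $-y_{\bar{a}}$, by the construction of $M$. The average of the two is a solution with the required symmetry, and it equals $\bm{y}$ if $\bm{y}$ already has that symmetry. Lemma~\ref{L-star} and \eqref{E-thr} complete the proof.
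\end{proof}

\section{Separable Constraints}\label{S-sep}

We now identify the property behind Theorem~\ref{T-main} and find all families of constraints that have it.

\subsection{Separation into Single Facility Problems}

Consider \eqref{P-loc} with any closed region $S$, and let $\Delta$ be its optimal value, or $+\infty$ if it is infeasible. For $t\geq h$, let $B_{k}(t)$ be the box whose lower and upper corners $\hat{\bm{p}}_{k}$ and $\hat{\bm{q}}_{k}$ are the $k$th columns of $P(t)V(t)^{\ast}$ and $(V(t)^{\ast}Q(t))^{-}$. This box grows with $t$ and does not depend on $S$. A finite matrix satisfying \eqref{E-sys} has $X=XV^{\ast}$, and so $\bm{x}_{k}\in B_{k}(t)$. Therefore
$$
\Delta\geq\Delta_{\mathrm{sep}}
=\max_{1\leq k\leq N}\ \inf\{t\geq h\mid B_{k}(t)\cap S\neq\emptyset\}.
$$
The right side involves $N$ independent problems with one facility each. We call $S$ \emph{separable} if $\Delta=\Delta_{\mathrm{sep}}$ for all $N$ and all data in \eqref{P-loc}.

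A set $S$ is \emph{max-plus convex} if $\max(\bm{x},\bm{y}-c)\in S$ for all $\bm{x},\bm{y}\in S$ and real $c\geq0$, where the operations act on each coordinate. It is \emph{min-plus convex} if $-S$ is max-plus convex. An \emph{octagon}, in any dimension, is the solution set of finitely many inequalities $\pm x_{i}\pm x_{j}\leq\beta$, with $i=j$ allowed \cite{Mine06}. The sets $S(G)$ are max-plus convex. The next proof uses the familiar projection to the greatest point below a given one \cite{Cohen04}.

\begin{theorem}\label{T-sep}
Closed max-plus convex sets, closed min-plus convex sets and octagons are separable.
\end{theorem}

\begin{proof}
Let $t>\Delta_{\mathrm{sep}}$, so that each box $B_{k}=B_{k}(t)$ meets $S$. Since $V^{\ast}\geq I$, it suffices to find $\bm{x}_{k}\in B_{k}\cap S$ with $\bm{x}_{l}+v_{kl}\leq\bm{x}_{k}$ for all linked $k,l$. We have $v_{kl}=v_{lk}\leq0$, and $V^{\ast}V=VV^{\ast}\leq V^{\ast}$ gives
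\begin{equation}\label{E-corner}
\hat{\bm{p}}_{l}+v_{kl}\leq\hat{\bm{p}}_{k},
\qquad
\hat{\bm{q}}_{l}+v_{kl}\leq\hat{\bm{q}}_{k}.
\end{equation}

Let $S$ be max-plus convex. The set $B_{k}\cap S$ is compact and closed under maxima, so it has a greatest point $\bm{x}_{k}$. By \eqref{E-corner}, the point $\max(\bm{x}_{k},\bm{x}_{l}+v_{kl})$ also lies in $B_{k}\cap S$. Hence $\bm{x}_{l}+v_{kl}\leq\bm{x}_{k}$. The min-plus case follows by a change of signs.

Let $S$ be an octagon. Define a set $\tilde{S}$ of pairs $(\bm{y}^{(+)},\bm{y}^{(-)})\in\R^{2n}$ by replacing each inequality $\sigma x_{i}+\tau x_{j}\leq\beta$ of $S$ with
$$
y_{i}^{(\sigma)}-y_{j}^{(-\tau)}\leq\beta,
\qquad
y_{j}^{(\tau)}-y_{i}^{(-\sigma)}\leq\beta.
$$
This set is max-plus convex and contains $(\bm{x},-\bm{x})$ for $\bm{x}\in S$. The upper corners of the boxes $B_{k}\times(-B_{k})$ satisfy the second inequality in \eqref{E-corner}, so the first part applies to these boxes and $\tilde{S}$. From the resulting points we obtain the required $\bm{x}_{k}=(\bm{y}_{k}^{(+)}-\bm{y}_{k}^{(-)})/2$.
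\end{proof}

\subsection{Regions Built from a Family of Constraints}

Let $\Gamma$ be any family of closed sets, possibly of different dimensions. A \emph{$\Gamma$-region} is a subset of some $\R^{n}$ defined by finitely many constraints of the forms
$$
a+x_{j}\leq x_{i},
\qquad
a\leq x_{i},
\qquad
x_{i}\leq a,
\qquad
(x_{i_{1}}+a_{1},\ldots,x_{i_{\nu}}+a_{\nu})\in R,
$$
with real constants and $R\in\Gamma$. Thus constraints of the types in $\Gamma$ are added to $A\bm{x}\leq\bm{x}$ and a box.

A \emph{derived set} is a coordinate projection of a bounded $\Gamma$-region. Derived sets are compact. Their class is closed under translations, permutations of coordinates, products, intersections, projections, and the imposition of further constraints of the above forms. The device is that of primitive positive definitions \cite{Jeavons97}, which are applied to tropical convexity in \cite{Bodirsky18}. Separability itself is a metric relative of width one in constraint satisfaction \cite{Feder98}.

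For a bounded box $B=[\bm{a},\bm{b}]$, put $B^{d}=[\bm{a}-d,\bm{b}+d]$. A pair $(d,e)$ of positive numbers is an \emph{upper gain} if there are a derived set $R$ and a box $B$ meeting it such that
$$
\max_{\bm{x}\in R\cap B^{d}}x_{1}\geq\max_{\bm{x}\in R\cap B}x_{1}+e.
$$
It is a \emph{lower gain} if the same holds with $-x_{1}$ in place of $x_{1}$. A gain is \emph{expanding} if $e>d$.

\begin{lemma}\label{L-gain}
Suppose that there are an expanding upper gain and an expanding lower gain. Then for every $K>1$ there are $d>0$, a $\Gamma$-region $S$, and a feasible problem \eqref{P-loc} with two facilities and zero addends such that $\Delta_{\mathrm{sep}}\leq d$ and $\Delta\geq Kd$.
\end{lemma}

\begin{proof}
Let $R,B$ realize an upper gain $(d_{0},e_{0})$, and let $1<\gamma<e_{0}/d_{0}$. For small $d>0$, the number $j=\lceil d_{0}/d\rceil$ satisfies $j\gamma d\leq e_{0}$. Along the boxes $B,B^{d},\ldots,B^{jd}$ the maximum of $x_{1}$ grows by at least $e_{0}$, and hence by at least $\gamma d$ at some step. Lower gains are treated alike. So there is a $\gamma>1$ such that $(d,\gamma d)$ is a gain of both kinds for all small $d$.

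Next we compose gains. Let $(d,e)$ be realized as an upper gain by $R,B$ and as a lower gain by $R',B'$. Translate so that $\max x_{1}=0$ on $R\cap B$ and $\min y_{1}=0$ on $R'\cap B'$. Let $R''$ and $[\bm{a},\bm{b}]$ realize a gain $(e,e')$ of either kind. Consider the derived set
$$
\{(\bm{z},\bm{x},\bm{y})\in R''\times R\times R'\mid\bm{a}+y_{1}\leq\bm{z}\leq\bm{b}+x_{1}\}
$$
and the box $C\times B\times B'$, where the box $C$ contains $R''$. Within this box, $\bm{z}$ ranges exactly over $R''\cap[\bm{a},\bm{b}]$. After the box is enlarged by $d$, the range of $\bm{z}$ contains $R''\cap[\bm{a},\bm{b}]^{e}$. Hence $(d,e')$ is a gain of the same kind as $(e,e')$.

Composing $(d,\gamma d)$, $(\gamma d,\gamma^{2}d)$, and so on, for a small enough $d$, we find that $(d,Kd)$ is a gain of both kinds. Take new realizations $R,B$ and $R',B'$ of this gain. We may assume that $R$ and $R'$ are $\Gamma$-regions: restore the projected coordinates, and extend the boxes by intervals that contain the whole ranges of these coordinates. Translate so that $\max x_{1}=0$ on $R\cap B$ and $\min y_{1}=Kd$ on $R'\cap B'$. Put
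\begin{gather*}
S=\{(\bm{x},\bm{y},z)\mid\bm{x}\in R,\ \bm{y}\in R',\ y_{1}\leq z\leq x_{1}\},\\
C_{1}=B\times(B')^{d}\times[0,Kd],
\qquad
C_{2}=B^{d}\times B'\times[0,Kd].
\end{gather*}
Both boxes meet $S$. We have $z=0$ throughout $S\cap C_{1}$ and $z=Kd$ throughout $S\cap C_{2}$.

Confine facility $k$ to $C_{k}$ and link the two facilities with weight $1$. Link the first facility also to one given point, with a small weight $\varepsilon$. Use zero addends and no distance bounds. The problem is feasible, and $\Delta\geq Kd$. For small $\varepsilon$, the cube of radius $d/\varepsilon$ around the given point contains $C_{1}$. Since $C_{1}\subseteq C_{2}^{d}$ and $C_{2}\subseteq C_{1}^{d}$, it follows that $B_{k}(d)=C_{k}$, and so $\Delta_{\mathrm{sep}}\leq d$.
\end{proof}

We also need a test for octagons. For $c\geq0$, let $\kappa_{c}(\bm{y},\bm{x})$ be the point whose $i$th coordinate is the median of $y_{i}-c$, $x_{i}$ and $y_{i}+c$. Thus each coordinate of $\bm{y}$ moves a distance $c$ towards that of $\bm{x}$, and stops if it gets there. Related operations on integer vectors, and their use in describing the integer points of octagons, appear in \cite{Tamura21,Kimura24}.

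\begin{lemma}\label{L-oct}
Suppose that a closed set $R\subseteq\R^{n}$ contains $\kappa_{c}(\bm{y},\bm{x})$ for all $\bm{x},\bm{y}\in R$ and $c\geq0$. Then $R$ is an octagon.
\end{lemma}

\begin{proof}
We may assume $R\neq\emptyset$. There are finitely many forms $\pm x_{i}\pm x_{j}$, so it suffices to separate each point outside $R$ by one of them. Translate that point to the origin, and let $\eta>0$ be its Chebyshev distance to $R$. The $2n$ functions $\pm x_{i}-\eta$ are all nonpositive at a nearest point of $R$, but no point of $R$ makes them all negative. Choose a minimal subfamily $\ell_{1},\ldots,\ell_{k}$ that no point of $R$ makes all negative, and put
$$
H=\{\bm{s}\in\R^{k}\mid\text{there is $\bm{x}\in R$ with $s_{j}\geq\ell_{j}(\bm{x})$ for all $j$}\}.
$$
The operation $\kappa_{c}$ acts on each coordinate, is monotone in both arguments, and commutes with translations and changes of sign. Hence it preserves $H$.

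The set $H$ contains the origin and no vector with all entries negative. By minimality, for each $j$ it contains a vector that is positive in position $j$ and negative elsewhere. Moving the origin towards these vectors by a small common $c>0$, we get vectors $\bm{s}^{j}\in H$ equal to $c$ in position $j$ and to $-c$ elsewhere.

If $k\geq3$, then
$$
\kappa_{c/2}(\kappa_{c}(\bm{s}^{1},\bm{s}^{2}),\bm{s}^{3})=(-c/2,-c/2,-c/2,-c,\ldots,-c)
$$
lies in $H$, which is impossible. If $k=1$, then $\ell_{1}\geq0$ separates $R$ from the origin.

Let $k=2$, and suppose that $\bm{s}\in H$ has $s_{1}+s_{2}<0$. By symmetry we may take $s_{1}\geq0>s_{2}$. For $0<\varepsilon<\min(c,-s_{1}-s_{2})$, the set $H$ then contains
$$
\kappa_{s_{1}+\varepsilon}(\bm{s},\bm{s}^{2})=(-\varepsilon,\ s_{1}+s_{2}+\varepsilon),
$$
which is again impossible. So $\ell_{1}+\ell_{2}\geq0$ on $R$, whereas this sum equals $-2\eta$ at the origin.
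\end{proof}

\begin{lemma}\label{L-rigid}
Suppose that there is no expanding upper gain. Then the members of $\Gamma$ are all max-plus convex or all octagons.
\end{lemma}

\begin{proof}
The assumption says that for every derived set $R$, box $B$ meeting it, index $i$ and $d\geq0$,
\begin{equation}\label{E-U}
\max_{\bm{x}\in R\cap B^{d}}x_{i}\leq\max_{\bm{x}\in R\cap B}x_{i}+d.
\end{equation}
This also holds for $R\in\Gamma$, since $R\cap B^{d}$ is derived.

First let every $R\in\Gamma$ be closed under maxima. Take $\bm{x},\bm{y}\in R$ and $c\geq0$, and put $\bm{z}=\max(\bm{x},\bm{y}-c)$ and $B=[\bm{x},\bm{z}]$. Then $\max(\bm{x},\bm{y})\in R\cap B^{c}$. By \eqref{E-U}, the greatest point of $R\cap B$ is at least $\bm{y}-c$, and so it equals $\bm{z}$. Thus every $R\in\Gamma$ is max-plus convex.

Now let some $R_{0}\in\Gamma$ contain points $\bm{a},\bm{b}$ but not $\bm{u}=\max(\bm{a},\bm{b})$. We show in four steps that every member of $\Gamma$ is an octagon.

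\emph{Step 1: for some $\delta>0$, the triangle
$$
D=\{(s,s')\in[-\delta,\delta]^{2}\mid s+s'\leq0\}
$$
is derived.} Put $L=\rho(\bm{a},\bm{b})$. Let $E$ be the set of $(s,s')\in[-L,0]^{2}$ for which some $\bm{x}\in R_{0}$ satisfies
$$
\bm{x}\leq\bm{u},
\qquad
x_{i}\geq u_{i}+s\ \text{ if }a_{i}\geq b_{i},
\qquad
x_{i}\geq u_{i}+s'\ \text{ if }a_{i}<b_{i}.
$$
This set is derived and is closed downwards within the square. It contains $(0,-L)$ and $(-L,0)$ but not $(0,0)$. Let $s_{0}<0$ be the largest $s$ with $(s,0)\in E$.

For $(s,s')\in E$, apply \eqref{E-U} to the first coordinate, the box $[-L,0]\times\{0\}$ and $d=-s'$. This gives $s+s'\leq s_{0}$. For $s\in[s_{0},0]$, apply it to the second coordinate, the box $\{s\}\times[-L,0]$ and $d=s-s_{0}$. This gives $(s,s_{0}-s)\in E$. Hence $E\cap[s_{0},0]^{2}$ is the triangle $s+s'\leq s_{0}$, a translate of $D$ with $\delta=-s_{0}/2$.

\emph{Step 2: if $R\in\Gamma$ and the sides of a box $C$ are at most $\delta$, then $R\cap C$ is an octagon.} Take $\bm{x},\bm{y}\in R\cap C$ and put $\bm{z}=\kappa_{c}(\bm{y},\bm{x})$. Consider the derived set of all $(\bm{v},s,s')\in(R\cap C)\times D$ such that
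$$
v_{i}\geq y_{i}+s\ \text{ if }y_{i}\geq x_{i},
\qquad
v_{i}\leq y_{i}+s'\ \text{ if }y_{i}<x_{i},
$$
and the box $B=[\min(\bm{x},\bm{z}),\max(\bm{x},\bm{z})]\times[-\delta,\delta]^{2}$. The set has the point $(\bm{x},-\delta,\delta)$ in $B$ and the point $(\bm{y},0,0)$ in $B^{c}$. By \eqref{E-U}, it has a point $(\bm{v},s,s')$ in $B$ with $s\geq-c$, and then $s'\leq c$. If $y_{i}\geq x_{i}$, we get
$$
z_{i}\geq v_{i}\geq\max(x_{i},y_{i}-c)=z_{i}.
$$
If $y_{i}<x_{i}$, we get $z_{i}\leq v_{i}\leq\min(x_{i},y_{i}+c)=z_{i}$. Thus $\bm{z}=\bm{v}\in R\cap C$, and Lemma~\ref{L-oct} applies.

\emph{Step 3: derived sets are connected.} If a derived subset of the line had a gap with endpoints $a<b$, then $B=[a,(a+b)/2]$ and $d=(b-a)/2$ would violate \eqref{E-U}. In higher dimension, the projection of a derived set to the first axis is therefore an interval. The fibers are derived, and so are connected by induction. A partition of the set into two nonempty compact parts would then project to such a partition of the interval, which is impossible.

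\emph{Step 4: every $R\in\Gamma$ is an octagon.} Let $R\neq\emptyset$. Its intersections with boxes are connected by Step~3, so $R$ is connected. By Step~2 and the Tietze--Nakajima theorem, it is convex. Given $\bm{z}\notin R$, take a segment from a point of $R$ to $\bm{z}$, and let $\bm{y}$ be its last point in $R$. Let $C$ be the cube of side $\delta$ centered at $\bm{y}$. One of the finitely many inequalities of the octagon $R\cap C$ fails at points of the segment arbitrarily close to $\bm{y}$. This inequality is tight at $\bm{y}$ and fails at $\bm{z}$. It holds on $R$ near $\bm{y}$, and hence on all of $R$ by convexity. So every point outside $R$ is separated by an inequality of the required form.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{T-class}
For any family $\Gamma$ of closed sets, the following statements are equivalent:
\begin{enumerate}
\item[(i)] the members of $\Gamma$ are all max-plus convex, or all min-plus convex, or all octagons;
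\item[(ii)] every $\Gamma$-region is separable;
\item[(iii)] there is a constant $K\geq1$ such that $\Delta\leq K\Delta_{\mathrm{sep}}$ for every feasible problem \eqref{P-loc} on a $\Gamma$-region with two facilities and zero addends.
\end{enumerate}
\end{theorem}

\begin{proof}
Each class in (i) contains the half-spaces $a+x_{j}\leq x_{i}$, $a\leq x_{i}$ and $x_{i}\leq a$. It is also closed under translations, substitutions of variables and finite intersections. Hence (i) implies (ii) by Theorem~\ref{T-sep}, and (ii) gives (iii) with $K=1$.

Assume (iii). By Lemma~\ref{L-gain}, there is no expanding upper gain or there is no expanding lower gain. Lemma~\ref{L-rigid}, applied to $\Gamma$ in the first case and to $\{-R\mid R\in\Gamma\}$ in the second, gives (i).
\end{proof}

For instance, the line $x_{2}=2x_{1}$ lies in none of the three classes, so the scaled constraints of Theorem~\ref{T-linear} are not covered by separation. Note that Theorem~\ref{T-class} is about constraints that may be combined with $A\bm{x}\leq\bm{x}$ and with each other. A single set outside the three classes can be separable. A Euclidean ball is an example, as one sees by taking the point of each $B_{k}(t)$ nearest to its center.

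\section{An Example}\label{S-ex}

Let $n=3$, and let $S$ be the nonconvex surface $x_{3}=\max(x_{1},x_{2})$. It is the solution set of $A\bm{x}=\bm{x}$ for a reducible matrix:
$$
A=\begin{pmatrix}0&\zero&\zero\\ \zero&0&\zero\\ 0&0&\zero\end{pmatrix},
\qquad
G=A^{+}=\begin{pmatrix}0&\zero\\ \zero&0\\ 0&0\end{pmatrix}.
$$
With $\bm{r}_{1}=(24,20,32)^{T}$ and $\bm{r}_{2}=(0,4,6)^{T}$, we minimize
$$
\max\bigl(\rho(\bm{x}_{1},\bm{r}_{1}),\ \rho(\bm{x}_{2},\bm{r}_{2}),\ \rho(\bm{x}_{1},\bm{x}_{2})/2\bigr)
$$
over $\bm{x}_{1},\bm{x}_{2}\in S$. In ordinary notation, $h=0$, $p_{ik}=r_{ik}-t$, $v_{12}=v_{21}=-2t$, and
$$
Z(t)=\begin{pmatrix}
\max(-24-t,\,-3t)&\max(-20-t,\,-4-3t)\\
\max(-t,\,-24-3t)&\max(-4-t,\,-20-3t)
\end{pmatrix}.
$$
For $i=1,2,3$, the terms in Theorem~\ref{T-main} are $6$, $4$, $\min(8,7)$ when $k=1$, and $0$, $0$, $\min(3,1)$ when $k=2$. Therefore
$$
\Delta=7,
\qquad
Z(7)^{-}=\begin{pmatrix}21&7\\25&11\end{pmatrix},
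\qquad
GZ(7)^{-}=\begin{pmatrix}21&7\\25&11\\25&11\end{pmatrix}.
$$
All optimal locations are given by
$$
\bm{x}_{1}=(\xi,25,25)^{T},
\qquad
\bm{x}_{2}=(\eta,11,11)^{T},
\qquad
17\leq\xi\leq\eta+14\leq21.
$$

On its own, the first facility would have cost $4$ and would lie on the part $x_{3}=x_{1}$ of the surface. The link moves it to the part $x_{3}=x_{2}$. If $S$ is replaced by its convex hull $\{\bm{x}\mid A\bm{x}\leq\bm{x}\}$, then Corollary~\ref{C-expl}(ii) gives the smaller value $26/4=6.5$, so the nonconvexity affects the minimum.

\end{document}
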